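# POLYLOGARITHMIC DEPENDENCE ON THE NUMBER OF BLOCKS FOR THE JACOBIAN AUGMENTED LAGRANGIAN METHOD WITH A FIXED NUMBER OF DENSE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented Lagrangian method with full Jacobian decomposition treats a linearly constrained convex program with $m$ separable blocks through $m$ parallel subproblems. He, Hou, and Yuan showed that it can diverge, and repaired it by a relaxation step whose guaranteed step size is of order $1/m$. We show that when few constraints are dense, the choice of this one scalar can make the dependence on $m$ polylogarithmic. Suppose that a saddle point exists, the subproblems are solvable, the penalty matrix is diagonal, and all but $r$ constraints involve at most $m_0$ blocks. An adaptive rule then replaces the factor $m$ in the ergodic iteration complexity by $m_0\log^r m$. For the residual of the best iterate, it replaces $m^2$ by $m_0^2\log^r m$. Neither smoothness nor a bound on the dimension is required. The hidden constants depend only on $r$, but are very large. For problems with $r$ constraints in all, the order $\log^r m$ is optimal among deterministic rules that observe the iterates and keep them in a ball of fixed radius. Monotonicity alone does not suffice: on a monotone variational inequality with two constraints, every step size rule needs $\Omega(m)$ iterations.

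**Key words.** convex programming, augmented Lagrangian method, Jacobian decomposition, adaptive step sizes, iteration complexity, self-contracted curves

**AMS subject classifications.** 90C25, 90C06, 90C60, 65K05

## 1. Introduction.

We consider the separable convex program

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b\Big\},\tag{1.1}$$

where $m\ge2$, $A_i\in\Re^{l\times n_i}$, $b\in\Re^l$, and each $\theta_i$ is closed, proper, and convex. The value $+\infty$ is allowed, so constraints on single blocks are included. The Lagrangian is $L(x,\lambda)=\theta(x)-\lambda^T(\sum_iA_ix_i-b)$.

For a positive definite penalty matrix $H$, the augmented Lagrangian method (ALM) [12, 18] minimizes $L(x,\lambda)+\frac12\|\sum_iA_ix_i-b\|_H^2$ jointly over all blocks. Its full Jacobian decomposition treats the blocks in parallel. From $w^k=(x^k,\lambda^k)$ it computes $\tilde w^k=(\tilde x^k,\tilde\lambda^k)$ by

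$$\begin{cases}\tilde x_i^k\in\arg\min_{x_i}\big\{\theta_i(x_i)-x_i^TA_i^T\lambda^k+\frac12\|A_ix_i+\sum_{j\ne i}A_jx_j^k-b\|_H^2\big\},\quad i=1,\dots,m,\\ \tilde\lambda^k=\lambda^k-H(\sum_iA_i\tilde x_i^k-b).\end{cases}\tag{1.2}$$

We assume throughout that these minima are attained for every input and that $L$ has a saddle point $w^*=(x^*,\lambda^*)$.

He, Hou, and Yuan [9] showed that the iteration $w^{k+1}=\tilde w^k$ can diverge. Following [7, 8], they used the relaxation step

$$w^{k+1}=w^k-\alpha_k(w^k-\tilde w^k)\tag{1.3}$$

and proved contraction in the seminorm

$$\|w\|_G^2=\sum_i\|A_ix_i\|_H^2+\Big\|\sum_iA_ix_i\Big\|_H^2+\|\lambda\|_{H^{-1}}^2 .$$

Their step size is either a constant below $2(1-\sqrt{m/(m+1)})\approx1/m$, or a dynamic value whose guaranteed size is of the same order. The resulting ergodic bound is $O(m/k)$, and the proof of their nonergodic bound gives $\|w^k-\tilde w^k\|_G^2=O(m^2/k)$. Thus the guarantees are weakest for large $m$, where parallel computation is most attractive.

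Related methods pay a similar price or change the iteration. Proximal Jacobian methods add a term whose weight grows with $m$ [5, 11]. The method of [10] replaces (1.3) by a rank-two correction. The basic form of the recent parallel method [14] uses the relaxation parameter $1/(4m-4)$. The step sizes in [3, 19] are inversely proportional to the largest number of blocks in one constraint, so a single budget constraint brings them down to order $1/m$.

We ask how much of this loss is forced by the iteration (1.2)–(1.3) itself. Let $P_i$ be the orthogonal projector onto the range of $H^{1/2}A_i$. Let $\kappa_1\ge\dots\ge\kappa_l$ be the eigenvalues of $\sum_iP_i$, and put $\kappa_{l+1}=0$. Fix $r\in\{1,\dots,l\}$ and write

$$\sigma=2+3\kappa_{r+1},\qquad J=\log_2(2m+2),\qquad D=\|w^0-w^*\|_G .\tag{1.4}$$

The choice $r=l$ gives $\sigma=2$. If $H$ is diagonal and all but $r$ constraints involve at most $m_0$ blocks, then $\sigma\le2+3m_0$. Convex flow problems on graphs of bounded degree with $r$ side constraints are of this type.

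Our first contribution is a rule that chooses $\alpha_k\in(0,1)$ from $A_i$, $H$, and the pairs $(w^j,\tilde w^j)$, $j\le k$. It uses no function values and discards no iterate. Given $\epsilon>0$, one setting of its parameters finds an iterate with $\|w^k-\tilde w^k\|_G\le\epsilon$ within

$$C\,J^r\,(1+\sigma^2D^2/\epsilon^2)\tag{1.5}$$

iterations, where $C$ depends only on $r$. Another setting has long-run average step size at least $1/(C\sigma J^r)$ and gives the corresponding ergodic complexity. The $r$ largest eigenvalues, each of which may be as large as $m$, therefore cost one logarithm each. The conjugate gradient method is known to be insensitive to outlying eigenvalues of a linear system [2]. Here a similar effect is obtained for nonsmooth constrained problems from step sizes alone.

Our second contribution is a matching lower bound. For fixed $l$, every deterministic rule that observes the iterates and keeps them in a ball of fixed radius needs $\Omega(\log^lm)$ iterations to reach a constant accuracy.

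Our third contribution is to show why more familiar approaches fail. With one constraint, the dynamic step size of [9] can need $\Omega(m)$ iterations. A predetermined schedule needs length $\Omega(\sqrt m)$ to guarantee a small final residual. With two constraints and monotone operators in place of the $\partial\theta_i$, every rule needs $\Omega(m)$ iterations. Hence no argument that uses only monotonicity, as the contraction analysis does, can give (1.5).

Acceleration by step sizes alone has been studied intensively for gradient descent on smooth convex functions in unrestricted dimension, where the gains are polynomial [1, 13, 20]. The scheme (1.2)–(1.3) is a primal-dual iteration whose dimension grows with $m$. Our starting point is that whenever the step size of [9] is much smaller than $1/\sigma$, the direction $w^k-\tilde w^k$ is nearly a gradient and lies close to a fixed $r$-dimensional subspace. Short steps can then lead the iterate to a point where a long step is safe.

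The results concern the order of complexity. The constant $C$ grows very rapidly with $r$, and we make no claim of practical efficiency. For fixed $l$, one can also abandon (1.2)–(1.3) and apply a cutting-plane method [16] to the dual problem.

Section 2 collects the preliminaries, and section 3 constructs the algorithm. Sections 4–6 prove its convergence and its two rates. Section 7 gives the lower bounds, and section 8 concludes.

## 2. Preliminaries.

We first describe the splitting step as an operator and then prove two geometric lemmas. The Euclidean norm is denoted by $|\cdot|$.

### 2.1. A variational characterization of (1.2).

Let $\mathcal Ax=(H^{1/2}A_1x_1,\dots,H^{1/2}A_mx_m)$, let $\mathcal Y$ be the range of $\mathcal A$, and put $c=H^{1/2}b$. Define $K:\mathcal Y\to\Re^l$ by $Ky=\sum_iy_i$. Then $KK^T=\sum_iP_i$, so $K$ has norm at most $\sqrt m$.

The *image* of $w=(x,\lambda)$ is $v=(y,\mu)=(\mathcal Ax,H^{-1/2}\lambda)$. It lies in $\mathcal E=\mathcal Y\times\Re^l$, which we equip with the inner product

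$$\langle v,v'\rangle=y^Ty'+(Ky)^TKy'+\mu^T\mu'$$

and the associated norm $\|\cdot\|$. Thus $\|v\|=\|w\|_G$. The image of $w^*$ is $v^*=(y^*,\mu^*)$.

Put $\hat q=Ky-c$ and $z=y+K^T(\mu-\hat q)$. Expanding the squares in (1.2) shows that $\tilde x$ attains

$$\Phi(z)=\max_{x'}\big\{z^T\mathcal Ax'-\theta(x')-\tfrac12|\mathcal Ax'|^2\big\}.$$

With $\tilde y=\mathcal A\tilde x$, the optimality condition is

$$\theta(x')-\theta(\tilde x)\ge(z-\tilde y)^T(\mathcal Ax'-\tilde y)\quad\forall x'.\tag{2.1}$$

Adding two copies of (2.1) shows that $\tilde y$ is a single-valued nonexpansive function of $z$. The image of $w-\tilde w$ is

$$d(v)=(u,q):=(y-\tilde y,\ K\tilde y-c),$$

and $\hat q=Ku+q$. The relaxation step becomes $v^{k+1}=v^k-\alpha_kd(v^k)$. Define the positive definite quadratic form

$$\varphi(u,q)=|u|^2+|Ku+q|^2 .$$

The dynamic step size of [9] is

$$\alpha_k=\gamma\,\varphi(d(v^k))/\|d(v^k)\|^2,\qquad\gamma\in(0,2).\tag{2.2}$$

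The next lemma is a form of the basic estimate in [9].

LEMMA 2.1. *Let $v'$ be the image of $(x^*,\lambda')$, where $\lambda'\in\Re^l$ is arbitrary. Then*

$$\langle d(v),v-v'\rangle\ge\varphi(d(v))+L(\tilde x,\lambda')-\theta(x^*).\tag{2.3}$$

*Proof.* Since $Ky^*=c$, the choice $x'=x^*$ in (2.1) gives

$$\theta(\tilde x)-\theta(x^*)\le u^T(y-y^*)-|u|^2+(\mu-\hat q)^Tq .$$

Also $L(\tilde x,\lambda')=\theta(\tilde x)-q^T\mu'$ and

$$\langle d(v),v-v'\rangle=u^T(y-y^*)+\hat q^TKu+q^T(\mu-\mu').$$

Combine these relations and use $Ku+q=\hat q$. ∎

### 2.2. A subspace.

The inequality $|Ku|^2\le\kappa_{r+1}|u|^2$ holds on a subspace of $\mathcal E$ of codimension at most $r$. On that subspace,

$$\|(u,q)\|^2\le|u|^2+3|Ku|^2+2|Ku+q|^2\le\sigma\varphi(u,q).$$

Diagonalize $\varphi$ in an orthonormal basis of $\mathcal E$, and let $W$ be spanned by the basis vectors of the $r$ smallest eigenvalues. By the Courant–Fischer theorem, all other eigenvalues are at least $1/\sigma$. Therefore

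$$\operatorname{dist}(d,W)^2\le\sigma\varphi(d)\quad\forall d\in\mathcal E.\tag{2.4}$$

The subspace $W$ depends only on $r$, $H$, and the $A_i$. Let $P$ be the orthogonal projector of $\mathcal E$ onto $W$.

We also verify the bound on $\sigma$ stated after (1.4). Let $H$ be diagonal, and let $\mu$ vanish on the $r$ exceptional rows. The number $|P_i\mu|^2$ is at most the sum of $\mu_j^2$ over the nonzero rows $j$ of $A_i$. Hence $\sum_i|P_i\mu|^2\le m_0|\mu|^2$, and so $\kappa_{r+1}\le m_0$.

### 2.3. A proposition.

Define

$$T(v)=\frac{d(v)}\sigma,\qquad e(v)=\min\Big\{\|T(v)\|,\ \sqrt{\varphi(d(v))/\sigma}\Big\},$$

$$\Psi(v)=\frac1\sigma\Big(\Phi(z)-c^T(\mu-\hat q)+\frac12|\hat q|^2-\frac12|y|^2\Big).$$

The function $-\sigma\Psi$ is a forward-backward envelope [17] of the augmented Lagrangian. It is used only in the analysis.

PROPOSITION 2.2. *The zeros of $T$ are the images of the saddle points of $L$. For every zero $v^*$ and all $v,v'\in\mathcal E$,*

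$$\|T(v)-T(v')\|\le(m+1)\|v-v'\|,\tag{2.5}$$

$$\langle T(v),v-v^*\rangle\ge e(v)^2,\tag{2.6}$$

$$\|T(v)-PT(v)\|\le e(v),\tag{2.7}$$

$$\Psi(v)-\Psi(v')\le\langle T(v),v-v'\rangle+\big(2e(v)+\|v-v'\|\big)\|v-v'\|.\tag{2.8}$$

*Proof.* At a saddle point, $L(\tilde x,\lambda^*)\ge\theta(x^*)$. Thus (2.3) gives (2.6), and with $v=v^*$ it gives $d(v^*)=0$. Conversely, if $d(v)=0$, then $q=\hat q=0$, and (2.1) says that $(\tilde x,\lambda)$ is a saddle point. Its image is $v$. The estimate (2.7) follows from (2.4).

Let $\Delta$ denote the change of a quantity from $v$ to $v'$. We have $|\Delta\tilde y|\le|\Delta z|\le\sqrt{2m+1}\,\|\Delta v\|$ and $\Delta d=(\Delta y,0)+(-\Delta\tilde y,K\Delta\tilde y)$. Hence

$$\|\Delta d\|\le\|\Delta v\|+\sqrt{2m+1}\,|\Delta\tilde y|\le(2m+2)\|\Delta v\|,$$

which proves (2.5) because $\sigma\ge2$.

Finally, $\Delta\Phi\ge\tilde y^T\Delta z$ by the definition of $\Phi$. Consequently

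$$\begin{aligned}\sigma\Delta\Psi&\ge-u^T\Delta y+q^T\Delta\mu+(\hat q-q)^TK\Delta y-\tfrac12|\Delta y|^2\\&=\langle d(v),\Delta v\rangle-2u^T\Delta y-\tfrac12|\Delta y|^2 .\end{aligned}$$

Since $|u|/\sigma\le e(v)$, this proves (2.8). ∎

### 2.4. Walks.

A *walk* consists of points $p_0,\dots,p_N\in W$ and unit vectors $n_0,\dots,n_N\in W$ such that $p_{t+1}=p_t-h_tn_t$ with $h_t>0$. A *piece* is its restriction to an interval of indices. Let $\operatorname{len}(s,t)$ be the total length of the steps between indices $s$ and $t$.

The walk is *$\delta$-ordered* if there are real numbers $\psi_t$ such that

$$\psi_s\le\psi_t\quad\Longrightarrow\quad\langle n_t,p_t-p_s\rangle\ge-\delta\operatorname{len}(s,t).$$

It is *$\tau$-regular* if $\|n_s-n_t\|\le\operatorname{len}(s,t)/\tau$ for all $s,t$. Both properties pass to pieces. The *defect* of a $\delta$-ordered walk is

$$\chi=\Big(\sum_th_t^2+4\delta\Big(\sum_th_t\Big)^2\Big)^{1/2}.$$

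LEMMA 2.3. *In a $\delta$-ordered walk, let $p_*$ be a point with the least $\psi_t$. For indices $a\le b\le c$,*

$$\|p_b-p_*\|^2+2\sum_{a\le t<b}h_t|\langle n_t,p_t-p_*\rangle|\le\|p_a-p_*\|^2+\chi^2,\tag{2.9}$$

$$\|p_b-p_c\|\le\|p_a-p_c\|+3\chi.\tag{2.10}$$

*Proof.* Put $g_t=\langle n_t,p_t-p_*\rangle$. Then $g_t\ge-\delta\sum_sh_s$, and so $g_t\ge|g_t|-2\delta\sum_sh_s$. Summing the identities $\|p_{t+1}-p_*\|^2=\|p_t-p_*\|^2-2h_tg_t+h_t^2$ gives (2.9).

Now apply (2.9) to the piece from $a$ to $c$, with its own point $p_*$. This gives $\|p_c-p_*\|\le\chi$ and $\|p_b-p_*\|\le\|p_a-p_*\|+\chi$. The triangle inequality yields (2.10). ∎

By (2.10), the walk is approximately self-contracted. The next lemma adapts the length estimate for such curves due to Manselli and Pucci [15] and Daniilidis et al. [4].

LEMMA 2.4. *There is a positive integer $\Gamma$, depending only on $r$, with the following property. Suppose that a $\delta$-ordered walk of diameter at most $\Delta$ has $M$ pieces, no two sharing a step, each of diameter greater than $s>0$. If $s\ge\Gamma\chi$, then $M\le\Gamma\Delta/s$.*

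*Proof.* Let $\nu=(2r+2)^{-1/2}$, and let $\mathcal N$ be a $\nu/2$-net of the unit sphere of $W$ of least cardinality. Take $\Gamma\ge\max\{18/\nu^2,\,12|\mathcal N|/\nu\}$.

Set $o_0=p_0$, and let $o_{a+1}$ be the first point after $o_a$ at distance greater than $s/2$ from $o_a$. Each of the $M$ pieces contains a selected point after its first index, since otherwise its diameter would be at most $s$. Thus $o_0,\dots,o_M$ exist.

For $a<c$, (2.10) gives $s/2<\|o_a-o_{a+1}\|\le2\|o_a-o_c\|+3\chi$. Hence $\|o_a-o_c\|\ge s/6\ge3\chi$. For $a<b\le c$, squaring (2.10) now gives

$$\langle o_b-o_a,o_c-o_a\rangle\ge-3\chi\|o_c-o_a\|.$$

The unit vectors pointing from $o_a$ to the later selected points therefore have pairwise inner products at least $-18/\Gamma\ge-\nu^2$. By Carathéodory's theorem, every point of their convex hull has squared norm at least $1/(r+1)-\nu^2=\nu^2$.

Normalize the point of least norm in this hull and approximate it by $f_a\in\mathcal N$. Then

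$$\langle f_a,o_c-o_a\rangle\ge\tfrac\nu2\|o_c-o_a\|\ge\nu s/12\qquad(a<c\le M).$$

By telescoping, each element of $\mathcal N$ equals $f_a$ for at most $12\Delta/(\nu s)$ indices $a<M$. ∎

## 3. Algorithms.

We first construct step lengths that prevent an ordered regular walk from staying long in a ball. We then use them in (1.3).

### 3.1. A recursive rule for step lengths.

A *length rule* reads unit vectors $n_0,n_1,\dots$ in $W$. After reading $n_t$, it either stops or returns $h_t>0$. A *run* is a walk generated in this way. The run is *complete* if the rule stops at its last index. We write $\log^+=\max\{0,\log_2\}$.

PROPOSITION 3.1. *For each $j=0,\dots,r$ there is $\zeta_j\in(0,1)$, depending only on $r$ and $j$, with the following property. For every $\eta>0$ there are $B\ge1$ and $\delta>0$, depending only on $r,j,\eta$, and for every $j$-dimensional subspace $V\subseteq W$ and $\rho>0$ there is a length rule $\mathcal R_j(V,\rho,\eta)$, such that:*

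(a) *Every run satisfies $\sum h_t\le B\rho$ and $\sum h_t^2\le\eta\rho^2$.*

(b) *Every complete $\delta$-ordered run ends with a turn, meaning $\operatorname{dist}(n_t,V)>\zeta_j$, or with an escape, meaning $\|p_t-p_0\|>\rho$.*

(c) *For every $\tau>0$, every $\delta$-ordered $\tau$-regular run has at most $B(1+\log^+(\rho/\tau))^j$ steps.*

The induction depends on the fact that $\zeta_j$ is independent of $\eta$.

*Proof.* Each rule below stops as soon as its own turn or escape occurs. For $j=0$, take $\zeta_0=1/2$, so that a turn occurs at once. Let $j\ge1$, and assume the result for $j-1$. Put $\eta_0=1/(36\Gamma^4)$.

*Step 1: the rule for $\eta\ge\eta_0$.* Set

$$\nu=\Big(\frac{\zeta_{j-1}}{2\sqrt r}\Big)^r,\qquad\xi=\frac\nu{64r},\qquad\beta=\frac{33}{\nu M},$$

where the integer $M\ge2\Gamma/\xi$ is so large that $4Mr\beta^2\le\min\{\xi^2/\Gamma^2,\eta_0/4\}$. Let $B',\delta'$ be the constants of $\mathcal R_{j-1}(\cdot,\cdot,\beta^2)$, and set

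$$B''=2Mr(B'+\beta),\qquad\zeta_j=\xi/B'',\qquad\delta=\min\{\delta',Mr\beta^2/(2B'')^2\}.$$

The rule proceeds in *stages* $s=0,1,\dots$ with scales $\Delta_s=2^{1-s}\rho$. A stage has $M$ *rounds*. A round performs the following operations $j$ times.

1. Choose a $(j-1)$-dimensional subspace $V'\subset V$ that contains the projections onto $V$ of the directions of the earlier main steps of this round.
2. Follow $\mathcal R_{j-1}(V',\Delta_s,\beta^2)$ until it stops.
3. Take a *main step* of length $\beta\Delta_s$ with the current direction.

This rule stops only at a turn or an escape, so (b) holds. The steps from the start of stage $s$ onward satisfy

$$\sum h_t\le B''\Delta_s,\qquad\sum h_t^2\le3Mr\beta^2\Delta_s^2.\tag{3.1}$$

The case $s=0$ proves (a).

*Step 2: a run without turn or escape is confined to shrinking sets.* Consider a $\delta$-ordered run that consists of the full stages $0,\dots,S$ and has no turn or escape. Let $I_s$ be its piece from the start of stage $s$ to the end. We claim that

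$$\operatorname{diam}I_s\le\Delta_s\qquad(0\le s\le S).\tag{3.2}$$

This holds for $s=0$ because there is no escape. Assume it for some $s<S$, and write $\Delta=\Delta_s$. By (3.1), the defect of $I_s$ satisfies $\chi\le\xi\Delta/\Gamma$.

No call of $\mathcal R_{j-1}$ in stage $s$ can escape, so each ends with $\operatorname{dist}(n_t,V')>\zeta_{j-1}$. Let a bar denote projection onto $V$. Since $\|n_t-\bar n_t\|\le\zeta_j\le\zeta_{j-1}/2$, we obtain $\operatorname{dist}(\bar n_t,V')\ge\zeta_{j-1}/2$ at each main step.

The $j$ vectors $\bar n_t$ of the main steps in one round thus form a matrix whose determinant has modulus at least $(\zeta_{j-1}/2)^j$. Its largest singular value is at most $\sqrt r$, so its smallest is at least $\nu$. Hence

$$\sum_{\text{main steps of a round}}|\langle\bar n_t,x\rangle|\ge\nu\|\bar x\|\qquad\forall x\in W.\tag{3.3}$$

Let $p_*$ be a point of $I_s$ with the least $\psi_t$. Suppose that all points of stage $s$ are farther than $\Delta/8$ from $p_*$. By Lemma 2.4, at most $\Gamma/\xi\le M/2$ of its rounds have diameter greater than $\xi\Delta$.

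Take any other round, and let $x$ be its first point minus $p_*$. Then $\Delta/8<\|x\|\le\Delta$ and $\|x-\bar x\|\le\zeta_jB''\Delta=\xi\Delta$. At each main step of this round,

$$|\langle n_t,p_t-p_*\rangle|\ge|\langle\bar n_t,x\rangle|-2\xi\Delta .$$

By (3.3), the sum of the left-hand sides over the round is at least $\nu(\frac18-\xi)\Delta-2r\xi\Delta\ge\nu\Delta/16$. Now (2.9) gives

$$\frac{33}{16}\Delta^2=2\beta\Delta\cdot\frac M2\cdot\frac{\nu\Delta}{16}\le\Delta^2+\chi^2\le2\Delta^2,$$

a contradiction.

Some point of stage $s$ is therefore within $\Delta/8$ of $p_*$. By (2.9), all later points are within $\Delta/8+\chi\le\Delta/4$ of $p_*$. This proves (3.2) for $s+1$.

*Step 3: the number of steps.* Suppose that the run in Step 2 is also $\tau$-regular. If $B''\Delta_S\le\tau/2$, all directions in stage $S$ are within $1/2$ of the first one. The displacement over that stage is then at least $M\beta\Delta_S/2>\Delta_S$, contrary to (3.2). Hence $2^S<4B''\rho/\tau$.

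In an arbitrary run, a turn or an escape can occur only at the last index. The steps of a $\delta$-ordered $\tau$-regular run consequently belong to at most $2+\log^+(4B''\rho/\tau)$ stages. By induction, each stage has at most $Mr[1+B'(1+\log^+(2\rho/\tau))^{j-1}]$ steps. This proves (c).

*Step 4: the rule for $\eta<\eta_0$.* It suffices to pass from $2\eta$ to $\eta$ without changing $\zeta_j$. Let $B',\delta'$ now be the constants for $j$ and $2\eta$. Put $M=9\Gamma^2$ and $\rho'=\rho/\sqrt{2M}$. The new rule follows $\mathcal R_j(V,\rho',2\eta)$ $M$ times in succession and then stops. Properties (a) and (c) hold with $B=MB'$.

Choose $\delta\le\delta'$ with $4\delta B^2\le\eta$. A $\delta$-ordered run then has $\chi^2\le2\eta\rho^2\le(\rho'/\Gamma)^2$. If it is complete and has no turn or escape, its diameter is at most $2\rho$, while each of its $M$ calls has diameter greater than $\rho'$. Lemma 2.4 gives $9\Gamma^2\le2\sqrt{18}\,\Gamma^2$, which is false. Thus (b) holds. ∎

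### 3.2. The algorithm with adaptive step sizes.

We use Proposition 3.1 with $j=r$, $V=W$, and $\eta=1/9$. Turns are then impossible. Let $B_0,\delta_0$ be the corresponding constants, and fix

$$B=3B_0,\quad\delta=\min\Big\{\delta_0,\frac1{3B^2}\Big\},\quad\Lambda=\frac{24}\delta,\quad\vartheta=\frac1{1000B^2\Lambda^2}.\tag{3.4}$$

These numbers depend only on $r$. For a tolerance $\varepsilon>0$, call a point $v$

- *small* if $\|T(v)\|\le\varepsilon$;
- *soft* if $\varepsilon<\|T(v)\|\le\Lambda e(v)$;
- *stiff* otherwise.

At a stiff point, (2.7) gives $\|PT(v)\|\ge\|T(v)\|/2>0$, and we put $n(v)=PT(v)/\|PT(v)\|$.

**A cycle with tolerance $\varepsilon$.** Let $a$ be the current point, and let $\rho=\vartheta\varepsilon$ be the *radius* of the cycle.

Step 1: Perform (1.2)–(1.3) with $\alpha=\rho/(\sigma\max\{\|T(a)\|,\varepsilon\})$. Start a new copy of $\mathcal R_r(W,3\rho,1/9)$.

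Step 2: Let $v$ be the current point. End the cycle if $v$ is small or soft, or if $v$ is stiff and

$$\langle n(v),a-v\rangle\ge\rho/B.\tag{3.5}$$

Step 3: Otherwise give $n(v)$ to the length rule and receive $h$. Perform (1.2)–(1.3) with $\alpha=h/(\sigma\|PT(v)\|)$, and return to Step 2.

A cycle is called small, soft, or stiff according to its last point.

**Algorithm A.** The inputs are $w^0$, $r$, $\varepsilon_1>0$, and $\omega\in\{1/2,1\}$.

Warm-up: Perform cycles with tolerances $\varepsilon_1,\Lambda\varepsilon_1,\Lambda^2\varepsilon_1,\dots$ until one is not stiff. Call its last point $a_0$.

Main phase: For $i=1,2,\dots$, perform a cycle with tolerance $\varepsilon_i$ from $a_{i-1}$, and call its last point $a_i$. Set $\varepsilon_{i+1}=\omega\varepsilon_i$ if this cycle is small, and $\varepsilon_{i+1}=\varepsilon_i$ otherwise.

*Remark* 3.2. Both $T(v^k)$ and $e(v^k)$ are computed from $w^k-\tilde w^k$. Each iteration therefore calls (1.2) exactly once, and every such call is counted below. The distance $D$ need not be known.

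## 4. Global convergence.

In sections 4–6, the letters $C,C_1,C_2,C_3$ denote constants that depend only on $r$, and $C$ may change from line to line. Put

$$R_0^2=D^2+\varepsilon_1^2 .$$

By (2.6), every iteration with $\alpha_k>0$ satisfies

$$\|v^{k+1}-v^*\|^2\le\|v^k-v^*\|^2-2\sigma\alpha_ke(v^k)^2+\|v^{k+1}-v^k\|^2.\tag{4.1}$$

A single step may increase the distance to $v^*$. We show that these increases are controlled over many cycles.

LEMMA 4.1. *Every cycle is well defined and ends after at most $BJ^r+2$ iterations. Its step sizes lie in $(0,1)$, and its steps satisfy*

$$\sum\|v^{k+1}-v^k\|\le3B\rho,\qquad\sum\|v^{k+1}-v^k\|^2\le5\rho^2.\tag{4.2}$$

*If $a^+$ is its last point and $g=\max\{\|T(a^+)\|,\varepsilon\}$, then*

$$\Psi(a^+)-\Psi(a)\le\begin{cases}-\rho g/(4B)&\text{if the cycle is stiff},\\12B\rho g&\text{otherwise}.\end{cases}\tag{4.3}$$

*Proof.* The first step has length at most $\rho$. Each later step changes $Pv$ by $-h\,n(v)$ and has length at most $2h$. Proposition 3.1(a) gives $\sum h\le B\rho$ and $\sum h^2\le\rho^2$. This proves (4.2) for every initial part of the cycle, and also $\sigma\alpha\le2\vartheta<1$.

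Let $v$ be a stiff point of the cycle, and let $v'$ be any point of the cycle. By (3.4),

$$3e(v)+\|v-v'\|\le(3/\Lambda+3B\vartheta)\|T(v)\|\le\tfrac\delta2\|PT(v)\|.$$

Hence (2.7) and (2.8) imply

$$\Psi(v)-\Psi(v')\le\|PT(v)\|\Big(\langle n(v),v-v'\rangle+\frac\delta2\|v-v'\|\Big).\tag{4.4}$$

Let $v_0,v_1,\dots$ be the stiff points examined in Step 2. The points $p_t=Pv_t$ and directions $n_t=n(v_t)$ form a run of the length rule, and $\|v_s-v_t\|\le2\operatorname{len}(s,t)$. By (4.4), this run is $\delta$-ordered with $\psi_t=\Psi(v_t)$. By (2.5),

$$\|n_s-n_t\|\le\frac{2\|T(v_s)-T(v_t)\|}{\|PT(v_t)\|}\le\frac{8(m+1)}\varepsilon\operatorname{len}(s,t).$$

The run is thus $\tau$-regular with $3\rho/\tau=24\vartheta(m+1)\le m+1$. By Proposition 3.1(c), it has at most $BJ^r$ steps.

The length rule cannot stop before the cycle ends. If it stopped at index $N$, then $\|p_N-p_0\|>3\rho$, and hence

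$$4\rho^2<\|p_N-Pa\|^2=\|p_0-Pa\|^2+2\sum_{t<N}h_t\langle n_t,a-v_t\rangle+\sum_{t<N}h_t^2 .$$

This would give $\sum h_t\langle n_t,a-v_t\rangle>\rho^2$, so (3.5) would have held at an earlier index. The bound on the number of iterations follows.

For a stiff cycle, (4.4) and (3.5) give

$$\Psi(a^+)-\Psi(a)\le\|PT(a^+)\|\Big(-\frac\rho B+\frac32\delta B\rho\Big)\le-\frac{\rho g}{4B}.$$

For any cycle, (2.8) bounds the same difference by $(3g+3B\rho)3B\rho\le12B\rho g$. ∎

The initial residual may be as large as a multiple of $mD$. The warm-up removes this factor $m$.

LEMMA 4.2. *The warm-up has at most $CR_0^2/\varepsilon_1^2$ cycles. The squared lengths of its steps sum to at most $CR_0^2$, and*

$$\|a_0-v^*\|+\|T(a_0)\|\le CR_0 .$$

*Proof.* We first show that a cycle with $\|a-v^*\|\le\rho/(3B)$ is not stiff. Its points satisfy $\|v-v^*\|\le4B\rho$. At a stiff point, (2.6), (2.7), and $\Lambda\ge72B^2$ give

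$$\langle n(v),v-v^*\rangle\ge-\frac2\Lambda\|v-v^*\|\ge-\frac\rho{9B}.$$

Adding (3.5) would give $\|a-v^*\|\ge8\rho/(9B)$, a contradiction.

By (4.1) and (4.2), a warm-up cycle of radius $\rho$ starts at a point with $\|a-v^*\|^2\le D^2+6\rho^2/\Lambda^2$. This is at most $\rho^2/(9B^2)$ if $\rho\ge4BD$. The last radius is therefore at most $\max\{\vartheta\varepsilon_1,4B\Lambda D\}$. Since the radii increase geometrically, the bounds on the number of cycles, the steps, and $\|a_0-v^*\|$ follow.

If $a_0$ is small, then $\|T(a_0)\|$ is at most the last tolerance, which is at most $CR_0$. If it is soft, then (2.6) gives $\|T(a_0)\|\le\Lambda^2\|a_0-v^*\|$. ∎

The next lemma is the main estimate. Soft cycles are paid for by the distance to $v^*$, and stiff cycles by $\Psi$.

LEMMA 4.3. *For every $N\ge1$, the main phase satisfies*

$$\sum_{i\le N}\varepsilon_i^2\le C_1\Big(R_0^2+\sum_{i\le N,\ i\text{ small}}\varepsilon_i^2\Big).\tag{4.5}$$

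*Proof.* Denote the two sums by $E$ and $E'$. Put $\rho_i=\vartheta\varepsilon_i$, $g_i=\max\{\|T(a_i)\|,\varepsilon_i\}$, and

$$R^2=\|a_0-v^*\|^2+\|T(a_0)\|^2+10\vartheta^2E .$$

By (4.2), the squared step lengths of cycles $1,\dots,N+1$ sum to at most $10\vartheta^2E$. If cycle $i$ is soft, the next step has $\sigma\alpha=\rho_i/g_i$, and $e(a_i)\ge g_i/\Lambda$. Summing (4.1) therefore gives

$$\|a_N-v^*\|\le R,\qquad\sum_{i\text{ soft}}\rho_ig_i\le\Lambda^2R^2 .$$

Here and below $i\le N$. Moreover, $\sum_{i\text{ small}}\rho_ig_i=\vartheta E'$.

By (2.8), $\Psi(a_0)-\Psi(v^*)\le4R^2$ and $\Psi(v^*)-\Psi(a_N)\le R^2$. Summing (4.3), we obtain

$$\frac1{4B}\sum_{i\text{ stiff}}\rho_ig_i\le5R^2+12B(\Lambda^2R^2+\vartheta E').$$

The three types of cycles together yield

$$\vartheta E\le\sum_i\rho_ig_i\le50B^2\Lambda^2(R^2+\vartheta E').$$

By (3.4), the term $10\vartheta^2E$ in $R^2$ contributes exactly $\vartheta E/2$ to the right-hand side. Move it to the left and apply Lemma 4.2. ∎

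THEOREM 4.4. *For Algorithm A with $\omega=1/2$, we have $\|w^k-w^*\|_G\le CR_0$ for all $k$, and $v^k$ converges to the image of a saddle point of $L$. If every $A_i$ has full column rank, then $w^k$ converges to a saddle point.*

*Proof.* The sum over small cycles in (4.5) is at most $4\varepsilon_1^2/3$. Hence

$$\sum_{i=1}^\infty\varepsilon_i^2\le C_2R_0^2.\tag{4.6}$$

Lemmas 4.1 and 4.2 now give $\sum_k\|v^{k+1}-v^k\|^2\le CR_0^2$. By (4.1), the stated bound holds, and the distance from $v^k$ to each zero of $T$ has a limit.

Since $\varepsilon_i\to0$, there are infinitely many small cycles. Their last points have a cluster point, which is a zero of $T$ by (2.5). The distance from $v^k$ to this zero tends to $0$. Under the rank assumption, $w\mapsto v$ is a linear bijection. ∎

## 5. Convergence rate in the ergodic sense.

With a fixed tolerance, a positive proportion of the cycles are small. Each of these is followed by a step of size $\vartheta/\sigma$. As in [9], define

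$$\Upsilon_k=\sum_{j<k}\alpha_j,\qquad\bar x^k=\frac1{\Upsilon_k}\sum_{j<k}\alpha_j\tilde x^j,$$

and put $D_\lambda=\|w^0-(x^*,\lambda)\|_G$.

THEOREM 5.1. *For Algorithm A with $\omega=1$, every $k\ge CJ^r(1+D^2/\varepsilon_1^2)$ satisfies*

$$\frac{\Upsilon_k}k\ge\frac1{C\sigma J^r}\tag{5.1}$$

*and*

$$L(\bar x^k,\lambda)-\theta(x^*)\le C\sigma\Big(\frac{J^rD_\lambda^2}k+\varepsilon_1^2\Big)\qquad\forall\lambda\in\Re^l.\tag{5.2}$$

*Proof.* For large enough $C$, the warm-up has fewer than $k$ iterations. Let the $k$th iteration belong to main cycle $N+1$. Lemmas 4.1 and 4.2 give $k\le C_3J^r(N+R_0^2/\varepsilon_1^2)$. If the constant in the hypothesis is large enough, then

$$N\ge\frac k{2C_3J^r}\ge\frac{2C_1R_0^2}{\varepsilon_1^2}.$$

By (4.5), at least $N/(2C_1)$ of the first $N$ cycles are small. Thus $\Upsilon_k\ge\vartheta N/(2C_1\sigma)$, which proves (5.1).

Let $v'$ be the image of $(x^*,\lambda)$. Lemma 2.1 implies

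$$2\alpha_j\big(L(\tilde x^j,\lambda)-\theta(x^*)\big)\le\|v^j-v'\|^2-\|v^{j+1}-v'\|^2+\|v^{j+1}-v^j\|^2 .$$

Over $j<k$, the last terms sum to at most $CR_0^2+5\vartheta^2(N+1)\varepsilon_1^2\le CN\varepsilon_1^2$. By convexity,

$$L(\bar x^k,\lambda)-\theta(x^*)\le\frac{D_\lambda^2+CN\varepsilon_1^2}{2\Upsilon_k}.$$

The lower bounds on $\Upsilon_k$ and $N$ give (5.2). ∎

For a target accuracy $\epsilon$, choose $\varepsilon_1^2=\epsilon/(2C\sigma)$. The left-hand side of (5.2) is then at most $\epsilon$ after

$$O\big(J^r(1+\sigma(D^2+D_\lambda^2)/\epsilon)\big)$$

iterations. This controls feasibility as well. The maximum of that left-hand side over $\|\lambda-\lambda^*\|_{H^{-1}}\le1$ is the sum of the two nonnegative errors $L(\bar x^k,\lambda^*)-\theta(x^*)$ and $\|\sum_iA_i\bar x_i^k-b\|_H$.

## 6. Convergence rate in a nonergodic sense.

We measure accuracy by $\|w^k-\tilde w^k\|_G$. This quantity is observable and, unlike $\|w^k-w^{k+1}\|_G$, is not scaled by the step size.

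THEOREM 6.1. *For Algorithm A with $\omega=1/2$ and every $\varepsilon\in(0,\varepsilon_1]$, there is an index*

$$k\le CJ^r\,\frac{D^2+\varepsilon_1^2}{\varepsilon^2}$$

*such that $\|w^k-\tilde w^k\|_G\le\sigma\varepsilon$.*

*Proof.* The tolerances of the main phase are nonincreasing, so (4.6) gives $N\varepsilon_N^2\le C_2R_0^2$. For $N=\lceil4C_2R_0^2/\varepsilon^2\rceil$, it follows that $\varepsilon_N\le\varepsilon/2<\varepsilon_1$. Some cycle $i<N$ is therefore small, and the last such cycle has

$$\|d(a_i)\|\le\sigma\varepsilon_i=2\sigma\varepsilon_N\le\sigma\varepsilon .$$

Lemmas 4.1 and 4.2 bound the number of iterations up to $a_i$. ∎

The choice $\varepsilon=\varepsilon_1=\epsilon/\sigma$ gives (1.5).

## 7. Lower bounds.

All examples in this section have $A_i=H=I_l$ and $b=0$. We first show that the power of the logarithm cannot be reduced.

THEOREM 7.1. *Fix $l\ge1$ and $R\ge1$. There is $c_l>0$ such that the following holds for all sufficiently large $m$. Let a deterministic rule choose each real $\alpha_k$ from the pairs $(w^j,\tilde w^j)$, $j\le k$, starting at $w^0=0$. Then there are an integer $N\ge c_l\log^lm$ and a problem* (1.1) *with polyhedral $\theta_i$ and $D\le1$ for which at least one of the following holds:*

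1. *$\|w^k\|_G>R$ for some $k<N$;*
2. *$\|w^k-\tilde w^k\|_G\ge1/2$ for all $k<N$.*

The proof is in the appendix. On the same class of problems, run Algorithm A with $r=l$, $\omega=1/2$, and $\varepsilon_1=1/8$. By Theorems 4.4 and 6.1, it stays in a ball whose radius depends only on $l$ and reaches residual $1/4$ in $O(\log^lm)$ iterations. The optimal order for such rules is therefore exactly $\log^lm$.

The remaining examples are linear. Let $\theta_i(x_i)=ax_i^2/2$ with $l=1$ and $a>0$. Then $w^*=0$ and

$$(1+a)\tilde x_i=x_i+\lambda-\sum_jx_j,\qquad\tilde\lambda=\lambda-\sum_j\tilde x_j.\tag{7.1}$$

The map $w\mapsto w-\tilde w$ has eigenvalue $a/(1+a)$ on the vectors with $\sum_ix_i=0$ and $\lambda=0$. For $\nu\ne0,1$, substitution shows that $x_i=1/m$, $\lambda=(1-\nu)/\nu$ is an eigenvector with eigenvalue $\nu$ whenever

$$1+a=\frac m\nu+\frac{m-1}{\nu-1}.\tag{7.2}$$

THEOREM 7.2. *In each of the following cases there are a problem and a starting point, with $D>0$, that satisfy the stated bound.*

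1. *For the step size* (2.2)*, with $m\ge\max\{3,2/\gamma\}$ and $l=1$, we have $\|w^k-\tilde w^k\|_G\ge D/4$ for all $k\le m/2$.*
2. *For any given $k$ and predetermined real $\alpha_0,\dots,\alpha_{k-1}$, with $l=1$, we have $\|w^k-\tilde w^k\|_G\ge mD/(3(k+1)^2)$.*
3. *If the $\partial\theta_i$ in the optimality conditions of* (1.1) *and* (1.2) *may be replaced by monotone linear operators, then, with $l=2$, every sequence of real step sizes gives $\|w^k-\tilde w^k\|_G^2\ge m(1-1/m)^kD^2$ for all $k$.*

*Proof.* 1. Take $a=1$. The eigenvectors above for the eigenvalues $1/2$ and $m$ are orthogonal for both $\|\cdot\|^2$ and $\varphi$. The ratio $\varphi/\|\cdot\|^2$ equals $1$ on the first and $\pi=(m+1)/(2m^2-m+1)$ on the second.

The assumption on $m$ gives $\gamma\pi<4/(2m+1)<\gamma$. Thus some combination $w^0$ of the two eigenvectors has $\alpha_0=4/(2m+1)$. This step multiplies the two components by $\pm(2m-1)/(2m+1)$, so the same step size recurs at every iteration. For $k\le m/2$,

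$$\|w^k-\tilde w^k\|_G\ge\frac12\Big(\frac{2m-1}{2m+1}\Big)^kD\ge\frac D4 .$$

2. Every $\nu\in(0,m]\setminus\{1\}$ is an eigenvalue for some $a>0$. Starting at its eigenvector gives $\|w^k-\tilde w^k\|_G=|Q(\nu)|D$, where $Q(\nu)=\nu\prod_{j<k}(1-\alpha_j\nu)$. Markov's inequality for polynomials of degree at most $k+1$ gives

$$1=|Q'(0)|\le\frac{2(k+1)^2}m\max_{[0,m]}|Q| .$$

The assertion follows by continuity.

3. Identify $\Re^2$ with $\mathbb C$, and take $a=-2\mathrm i\sqrt{m-1}$ in (7.1). Multiplication by $a$ is skew-symmetric, hence monotone, and the unique solution is $0$. Equation (7.2) holds with $\nu=1+\mathrm i\sqrt{m-1}$. Start at the corresponding eigenvector. We have $|\nu|^2=m$, and $|1-\alpha\nu|^2=1-2\alpha+m\alpha^2\ge1-1/m$ for every real $\alpha$. ∎

## 8. Conclusions.

When all but a fixed number of the eigenvalues of $\sum_iP_i$ are bounded, the polynomial dependence on $m$ in the relaxed Jacobian ALM can be removed by the choice of step sizes. For a fixed number $l$ of constraints, the optimal dependence among deterministic rules with uniformly bounded iterates is $\log^lm$. The proof uses a potential function supplied by convexity, and the conclusion fails for general monotone problems.

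The bounds give no useful improvement when many eigenvalues are large, as in the assignment problems tested in [9]. We also leave open whether a rule with moderate constants exists for small $r$, and whether the nonergodic bound can be made to hold at every iterate.

## Appendix A. Examples proving Theorem 7.1.

We use a nested version of the resisting-oracle argument [16].

**A.1. Scales.** For an integer $n\ge1$, put $N=n^l$, $S=4^n$, and

$$s_1=1,\quad\ell_1=1/S,\quad\Delta_j=\ell_j/S,\quad s_{j+1}=s_jS/\Delta_j,\quad\ell_{j+1}=\Delta_j^2/S^2 .$$

These numbers are powers of $S$ whose exponents depend only on $j$, and $s_{j+1}\ell_{j+1}=s_j\Delta_j/S$. Choose the largest $n$ with $8s_l/\Delta_l\le m$. For large $m$, we then have $N\ge c_l\log^lm$ and

$$2^n\ge N+3,\qquad S>96R^2N,\qquad s_j/m\le\Delta_j/8\quad(j\le l).\tag{A.1}$$

Let $\mathcal F_j$ consist of the functions $\phi(z_j,\dots,z_l)$ that are maxima of finitely many affine functions, whose slopes in each $z_i$ have modulus at most $s_i$, and that satisfy

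$$\Big|\phi(z)-\sum_{i\ge j}s_i|z_i|\Big|\le3s_j\ell_j\qquad\forall z.$$

The class $\mathcal F_{l+1}$ contains only the constant $0$.

**A.2. A game.** In game $j$, a player submits at most $n^{l-j+1}$ queries $z=(z_j,\dots,z_l)$ and receives an answer $g=(g_j,\dots,g_l)$ to each. The player must obey one restriction. If an answer has $|g_{i+1}|\ge s_{i+1}/2$, where $j\le i<l$, then $z_i$ changes by at most $\Delta_i/(8N)$ in the next query. Game $l+1$ has one query, with an empty answer.

LEMMA A.1. *For $j\le l$, the answers in game $j$ can be chosen so that $|g_j|\ge s_j/2$ always and so that, whenever play stops, some $\phi\in\mathcal F_j$ satisfies*

$$g\in\partial\phi(z-g/m)\tag{A.2}$$

*for all queries and their answers.*

*Proof.* We use downward induction on $j$. Write $\Delta=\Delta_j$ and $z=(z_j,z')$. A *term* is a function $f(z_j)+\psi(z')$, where $\psi\in\mathcal F_{j+1}$ and $f$ is an affine function, called its *line*.

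We maintain an interval $[a_-,a_+]$, a list of left terms, and a list of right terms. Initially the interval is $[0,\ell_j]$. The first left and right terms have lines $-s_jz_j$ and $s_jz_j$, respectively, and both have $\psi=\sum_{i>j}s_i|z_i|$. A query that does not belong to an epoch already in progress is handled as follows.

- If $z_j\le a_-+\Delta$, return the unique solution $g$ of (A.2) with $\phi$ replaced by the maximum of the current left terms. Increase $a_-$ by $\Delta$. Treat $z_j\ge a_+-\Delta$ symmetrically.
- Otherwise begin an *epoch* of $n^{l-j}$ queries, including this one. Let $t=z_j$, and suppose that $t$ is in the left half of the interval; the other case is symmetric. Add a left term whose line crosses the last left line at $a_-+\Delta/2$ and has slope larger by $s_j/(2n)$. Then set $a_-=t+\Delta$. Throughout the epoch, return this slope as $g_j$, and obtain the other coordinates from a new copy of game $j+1$. When the epoch ends or play stops, that game supplies the function $\psi$ of the new term.

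During an epoch, $|z_j-t|\le\Delta/8$. For $j<l$ this follows from the restriction and the induction hypothesis. For $j=l$ the epoch has only one query.

At most $n$ epochs begin. Hence the left slopes lie in $[-s_j,-s_j/2]$ and the right slopes in $[s_j/2,s_j]$, which gives $s_j/2\le|g_j|\le s_j$. The length of the interval never falls below $2^{-n}\ell_j-N\Delta\ge3\Delta$.

When play stops, add one constant to all right lines so that the last left and right lines cross at the midpoint of the interval. This changes no answer. Let $\phi$ be the maximum of all terms.

Order the lines by slope. Consecutive slopes differ by at least $s_j/(2n)$, and the crossing points of consecutive lines are increasing and lie in $[0,\ell_j]$. The upper envelope of the lines is therefore within $2s_j\ell_j$ of $s_j|z_j|$. Since $3s_j\Delta/S\le s_j\ell_j$, we obtain $\phi\in\mathcal F_j$.

It remains to verify (A.2). Each answer is a subgradient, at $z-g/m$, of the maximum of a consecutive group of terms. The group is the left or right list at that time, or the single term of the epoch. By construction and (A.1), $z_j-g_j/m$ lies at least $\Delta/4$ on the inner side of each crossing point that bounds this group. Every line outside the group is thus below a line in the group by at least $s_j\Delta/(8n)$ there.

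Any two of the functions $\psi$ differ by at most $6s_j\Delta/S<s_j\Delta/(8n)$. So the maximum of the group equals $\phi$ at $z-g/m$. It is at most $\phi$ everywhere, and (A.2) follows. ∎

**A.3. Proof of Theorem 7.1.** For $\phi\in\mathcal F_1$, take $\theta_i(x_i)=\phi^*(mx_i)/m$, where $\phi^*$ is the convex conjugate. The function $\phi$ has a minimizer $\lambda^*$, and $\sum_is_i|\lambda_i^*|\le6s_1\ell_1\le1$. Thus $(0,\lambda^*)$ is a saddle point with $D\le1$.

Since $w^0=0$, all blocks remain equal, say $x_i=Y/m$. Put $z=\lambda-(1-1/m)Y$. The splitting step gives $\tilde x_i=g/m$ and $\tilde\lambda=\lambda-g$, where $g$ is the unique solution of (A.2). Hence the step size rule learns about $\phi$ only through the answers $g$. The relaxation step is

$$\lambda^+=\lambda-\alpha g,\qquad Y^+=Y-\alpha(Y-g).$$

If two consecutive iterates have $G$-norm at most $R$, then $|Y|\le R$ and $|\alpha|\,|g|\le2R$. If also $|g_{i+1}|\ge s_{i+1}/2$, then (A.1) gives

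$$|z_i^+-z_i|\le|\alpha|(2s_i+R)\le\frac{12R^2s_i}{s_{i+1}}=\frac{12R^2\Delta_i}S\le\frac{\Delta_i}{8N}.$$

The rule therefore obeys the restriction of game $1$ as long as its iterates stay in the ball of radius $R$.

Answer its queries as in Lemma A.1, until $N$ queries have been answered or an iterate leaves the ball. The resulting $\phi$ defines a problem on which the rule produces exactly these iterates. Every answered query has $\|w^k-\tilde w^k\|_G\ge|g|\ge1/2$. ∎
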